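# A short proof of the optimality of rank-based tests for principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin, Paindaveine and Verdebout (2010) constructed signed-rank tests for the eigenvectors and eigenvalues of an elliptical scatter matrix, and established their validity, local powers and Le Cam optimality. We give a short proof of that theorem which uses only textbook tools. One likelihood expansion, in a model tilted by the statistic under study, yields both local asymptotic normality and asymptotic linearity. Both test statistics are then read off the projection of one asymptotically standard normal matrix onto the normal space of the null hypothesis. No curved experiment is needed, and multiple eigenvalues require no separate treatment.

## 1. Introduction

This introduction recalls the tests and compares the existing proof of their properties with ours. Readers who know the tests can go to Proposition 3.1, which carries the analytic work, and to Theorem 4.1, the main result.

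### 1.1. Signed-rank tests for principal components

Let $X_1,\dots,X_n$ be a sample from an elliptical distribution on $\mathbb R^k$, $k\ge2$, with location $\theta$ and scatter matrix $\Sigma=\sum_j\lambda_j\beta_j\beta_j'$. Here $\lambda_1\ge\dots\ge\lambda_k>0$ and the $\beta_j$ are orthonormal. Two classical problems are:

**(a)** testing that $\beta_1=\pm\beta^0$, for a given unit vector $\beta^0$;

**(b)** testing that $\sum_{j>q}\lambda_j/\sum_j\lambda_j$ equals a given $p\in(0,1)$, against smaller values.

With $c_j:=-p$ for $j\le q$ and $c_j:=1-p$ for $j>q$, the null hypothesis in (b) reads $h(\Sigma):=\sum_jc_j\lambda_j=0$.

Anderson (1963) treated both problems for Gaussian samples. Davis (1977) and Tyler (1981, 1983) extended his tests to populations with finite fourth moments. Hallin, Paindaveine and Verdebout (2010), henceforth HPV, removed all moment conditions.

The HPV tests start from estimators $\tilde\theta$ and $\tilde V=\sum_j\tilde\lambda_j\tilde\beta_j\tilde\beta_j'$ of location and shape that satisfy the null constraint. Let $U_i$ be the unit vector along $\tilde V^{-1/2}(X_i-\tilde\theta)$, and let $R_i$ be the rank of the length of that residual. For a score function $K$, put $\mathcal J(K):=\int_0^1K^2$ and
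$$
S_K:=\frac1n\sum_{i=1}^nK\Big(\frac{R_i}{n+1}\Big)U_iU_i'.
$$
The test $\phi^\beta_K$ for (a) rejects when
$$
Q_K:=\frac{nk(k+2)}{\mathcal J(K)}\sum_{j=2}^k(\tilde\beta_j'S_K\beta^0)^2\tag{1.1}
$$
exceeds the $(1-\alpha)$-quantile of $\chi^2_{k-1}$. The test $\phi_K^\Lambda$ for (b) rejects when
$$
T_K:=\Big(\frac{nk(k+2)}{2\mathcal J(K)\sum_jc_j^2\tilde\lambda_j^2}\Big)^{1/2}\sum_{j=1}^kc_j\tilde\lambda_j\,\tilde\beta_j'S_K\tilde\beta_j\tag{1.2}
$$
falls below the standard normal $\alpha$-quantile $z_\alpha$.

The main theorem of HPV consists of their Propositions 6.2 and 6.3. It gives the limit laws of these statistics under the null hypothesis and under local alternatives. It also states that, when $K$ matches the radial density, $\phi_K^\beta$ is locally asymptotically most stringent and $\phi_K^\Lambda$ is locally asymptotically most powerful.

### 1.2. Local asymptotic normality without curvature

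HPV import uniform local asymptotic normality (ULAN) and a representation of rank statistics from Hallin and Paindaveine (2006). They import asymptotic linearity from Hallin, Oja and Paindaveine (2006), where it is proved by truncating the scores and bounding several remainders. They then transfer ULAN to a curved eigenvalue–eigenvector parametrization, transfer optimality from a third parametrization by skew-symmetric matrices, and compute the necessary generalized inverses. Each problem needs its own argument for the estimated parameters.

We know of no other proof of the theorem. The later work of Paindaveine, Remy and Verdebout (2020a, 2020b) concerns Gaussian and sign tests for (a) when the leading eigenvalues are close.

Our proof uses none of these results and keeps $(\theta,\Sigma)$ as the only parameter. It rests on two observations.

1. *Asymptotic linearity is the chain rule for likelihood ratios.* Tilt the density by the function whose average is being studied, and move the parameter. Expanding the likelihood ratio in one step and in two steps gives the linearity formula. The function need only be square-integrable, so nothing is truncated.

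2. *The two tests are the same construction.* Each projects the traceless part of $S_K$ onto the normal space of the null hypothesis. Constrained estimation moves the parameter tangentially, so it leaves this projection unaffected. With matching scores, the projection also determines the likelihood ratio in normal directions, so the Neyman–Pearson lemma gives optimality.

As a by-product, local powers and optimality hold without the assumption of $k$ distinct eigenvalues that HPV need for them.

Several ingredients are classical. That Hellinger differentiability yields asymptotic linearity of averages is known from van der Vaart (1988) and Schick (2001). Hallin, van den Akker and Werker (2015) obtain general linearity results alongside quadratic likelihood expansions, and Andreou and Werker (2012) handle residual-based statistics by Le Cam's third lemma. The first observation is a short route to this principle in a group model. The proof of Lemma 4.1(i) is Hájek's [see Hájek and Šidák (1967)], and our differentiability argument adapts the usual one [van der Vaart (1998), Lemma 7.6]. Discretization is due to Le Cam, and averaging power over spheres to Wald (1943).

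### 1.3. Outline of the paper

Section 2 lists the assumptions. Section 3 gives the likelihood expansion. Section 4 states the theorem and translates it into the coordinates of HPV. The proofs are in the Appendix.

### 1.4. Notation

The space $\mathcal S$ of symmetric $k\times k$ matrices carries the inner product $\langle A,B\rangle:=\operatorname{tr}(AB)$. We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^k,dz)$. The projection of $A$ onto the subspace $\mathcal S^\circ$ of traceless matrices is $A^\circ:=A-(\operatorname{tr}A/k)I$. Matrix square roots are symmetric, and $\Phi$ is the standard normal distribution function. All statements about sequences hold, with the same proofs, along subsequences.

## 2. Main assumptions

### 2.1. Elliptical densities

Write $\omega=(\theta,\Sigma)$ and $Z_i(\omega):=\Sigma^{-1/2}(X_i-\theta)$. Under $\mathrm P_\omega$, the $Z_i(\omega)$ are independent copies of a vector $Z$ with density $s^2(z)\propto g(|z|)$, where $s\ge0$. We suppress $n$ and the radial density $g$ from the notation.

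We have $Z=dU$, where $U$ is uniform on the unit sphere and independent of $d=|Z|$. Let $G$ be the distribution function of $d$. The convention $G(1)=1/2$ identifies the scale of $\Sigma$, and $V:=\Sigma/(\det\Sigma)^{1/k}$ is the shape matrix.

As in HPV, $g$ belongs to the class $\mathcal F_a$. This means that $g$ is absolutely continuous on compact subintervals of $(0,\infty)$ and that, with $\varphi:=-\dot g/g$ (zero where $g=0$),
$$
\mathcal I(g):=\mathrm E[\varphi^2(d)]<\infty,\qquad \mathcal J(g):=\mathrm E[d^2\varphi^2(d)]<\infty.
$$

Define
$$
M(z):=\sqrt{\frac{k(k+2)}2}\,\Big(\frac{zz'}{|z|^2}-\frac Ik\Big)\in\mathcal S^\circ .
$$
The standard moment formula $\mathrm E[(U'AU)UU']=(2A+(\operatorname{tr}A)I)/(k(k+2))$ gives
$$
\mathrm E\,M(U)=0,\qquad \mathrm E[\langle A,M(U)\rangle M(U)]=A^\circ\quad(A\in\mathcal S).\tag{2.1}
$$
Thus $M(U)$ is centered, with identity covariance on $\mathcal S^\circ$.

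### 2.2. Score functions

**Assumption (S).** The function $K:(0,1)\to\mathbb R$ is continuous, has integral $k$, and is the difference of two nondecreasing square-integrable functions.

This is the assumption of HPV, with square-integrability understood, as usual, to apply to both monotone parts. Without that reading, narrow spikes of $K$ at the points $n/(n+1)$ could let one observation dominate $S_K$.

The scores matching $g$ are $K_g(u):=G^{-1}(u)\varphi(G^{-1}(u))$, so that $K_g(G(d))=d\varphi(d)$ almost surely. Put
$$
\mathcal J(K,g):=\int_0^1KK_g,\qquad \mu:=\frac{\mathcal J(K,g)}{\sqrt{2k(k+2)\mathcal J(K)}}.
$$

### 2.3. Null hypotheses and estimators

We use the widest null hypotheses considered by HPV:
$$
\mathcal H^\beta:=\{\Sigma:\lambda_1>\lambda_2,\ \Sigma\beta^0=\lambda_1\beta^0\},\qquad
\mathcal H^\Lambda:=\{\Sigma:\lambda_q>\lambda_{q+1},\ h(\Sigma)=0\}.
$$
A parameter value is *null* if its scatter matrix lies in the hypothesis under study. A sequence is null if its terms are null for large $n$.

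**Assumption (B).** For every null $\omega$, every $g\in\mathcal F_a$ and every $\varepsilon>0$, there are finitely many nonrandom null sequences of the form $(\theta,V)+O(n^{-1/2})$ such that, for large $n$, the estimator $(\tilde\theta,\tilde V)$ equals one of them with $\mathrm P_\omega$-probability at least $1-\varepsilon$.

This holds for any constrained, root-$n$ consistent and locally asymptotically discrete estimator, which is what HPV require.

Their construction starts from a root-$n$ consistent estimator $(\hat\theta,\hat V)$ of $(\theta,V)$. They take the median of Hettmansperger and Randles (2002) and the shape estimator of Tyler (1987), but the choice is immaterial here. Discretize it by rounding its entries to multiples of $n^{-1/2}$. Write $\hat V=\sum_j\hat\lambda_j\hat\beta_j\hat\beta_j'$, with a fixed rule for choosing eigenvectors, and let $\tilde\theta:=\hat\theta$.

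For (a), keep the eigenvalues and obtain the $\tilde\beta_j$ by Gram–Schmidt orthonormalization of $(\beta^0,\hat\beta_2,\dots,\hat\beta_k)$. For (b), let $\tilde V:=\rho(\hat V)$, where
$$
\rho(\Sigma):=\Sigma-\frac{h(\Sigma)}{\sum_jc_j^2}\,C(\Sigma),\qquad C(\Sigma):=\sum_jc_j\beta_j\beta_j'.
$$
The matrix $C(\Sigma)+pI$ is the spectral projection for the last $k-q$ eigenvalues, so $C$ is well defined and continuous wherever $\lambda_q>\lambda_{q+1}$. HPV also rescale $\tilde V$ to have determinant one, which changes neither statistic.

**Lemma 2.1.** *Both estimators satisfy Assumption (B).*

## 3. ULAN and asymptotic linearity

Fix $\omega$. A nonrandom sequence $\omega_n=(\theta_n,\Sigma_n)$ has *direction* $\tau=(t,H)\in\mathbb R^k\times\mathcal S$ at $\omega$ if
$$
\sqrt n\,\Sigma^{-1/2}(\theta_n-\theta)\to t,\qquad \sqrt n\,\Sigma^{-1/2}(\Sigma_n-\Sigma)\Sigma^{-1/2}\to H.
$$
The score in that direction is
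$$
\begin{aligned}
\ell_\tau(Z)&:=\varphi(d)U't+\tfrac12\big(d\varphi(d)\,U'HU-\operatorname{tr}H\big)\\
&\phantom{:}=\varphi(d)U't+\frac{\operatorname{tr}H}{2k}\big(d\varphi(d)-k\big)+\frac{d\varphi(d)}{\sqrt{2k(k+2)}}\langle H,M(U)\rangle .
\end{aligned}\tag{3.1}
$$
Let $L_0^2$ be the set of real functions $\psi$ with $\mathrm E\psi(Z)=0$ and $\mathrm E\psi^2(Z)<\infty$, and write
$$
\Delta_\omega[\psi]:=n^{-1/2}\sum_{i=1}^n\psi(Z_i(\omega)).
$$

**Proposition 3.1.** *Let $g\in\mathcal F_a$, and let $\omega_n$ and $\omega_n^*$ have directions $\tau_0$ and $\tau_0+\tau$. Then $\ell_\tau\in L^2_0$, the sequences $\mathrm P_{\omega_n}$ and $\mathrm P_{\omega_n^*}$ are mutually contiguous, and under either of them:*

(i) $\log(d\mathrm P_{\omega_n^*}/d\mathrm P_{\omega_n})=\Delta_{\omega_n}[\ell_\tau]-\frac12\mathrm E\ell_\tau^2+o_{\mathrm P}(1)$;

(ii) $\Delta_{\omega_n^*}[\psi]=\Delta_{\omega_n}[\psi]-\mathrm E[\psi\ell_\tau]+o_{\mathrm P}(1)$ *for every* $\psi\in L_0^2$.

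By contiguity, $o_{\mathrm P}(1)$ has the same meaning under $\mathrm P_\omega$ and under every sequence with a direction at $\omega$. We use this freely below.

## 4. Rank-based tests for principal components

### 4.1. The signed-rank matrix: Representation and linearity

Let $R_i(\omega)$ be the rank of $|Z_i(\omega)|$, and define
$$
W_n(\omega):=\frac1{\sqrt{n\mathcal J(K)}}\sum_{i=1}^nK\Big(\frac{R_i(\omega)}{n+1}\Big)M(Z_i(\omega)),\qquad
\psi_K(z):=\frac{K(G(|z|))}{\sqrt{\mathcal J(K)}}M(z).
$$
By (2.1), $\psi_K(Z)$ is centered, with identity covariance on $\mathcal S^\circ$. It is orthogonal to the first two terms in the second line of (3.1), since one is odd in $U$ and the other depends on $d$ only. Hence
$$
\mathrm E[\psi_K\ell_{(t,H)}]=\mu H^\circ.\tag{4.1}
$$

**Lemma 4.1.** *Let Assumption (S) hold, let $g\in\mathcal F_a$, and let $\omega_n$ have direction $(t,H)$. Then:*

(i) $W_n(\omega_n)=\Delta_{\omega_n}[\psi_K]+o_{\mathrm P}(1)$, *so that $W_n(\omega_n)$ is asymptotically standard normal on $\mathcal S^\circ$ under* $\mathrm P_{\omega_n}$;

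(ii) $W_n(\omega_n)=W_n(\omega)-\mu H^\circ+o_{\mathrm P}(1)$.

### 4.2. The normal space of the null hypothesis

To each null $\Sigma$ we attach orthonormal matrices $N_1,\dots,N_m\in\mathcal S^\circ$.

- For (a), $m:=k-1$ and $N_j:=(\beta^0e_j'+e_j\beta^{0\prime})/\sqrt2$, where $e_1,\dots,e_{k-1}$ is a fixed orthonormal basis of $(\beta^0)^\perp$.
- For (b), $m:=1$ and $N_1:=\Sigma C(\Sigma)/\|\Sigma C(\Sigma)\|$. It is traceless because $\operatorname{tr}(\Sigma C(\Sigma))=h(\Sigma)=0$.

Define $L_\Sigma A:=(\langle N_j,A\rangle)_{j\le m}$, with adjoint $L_\Sigma^*y=\sum_jy_jN_j$. The map $L_\Sigma$ is continuous in $\Sigma$ and is unchanged when $\Sigma$ is rescaled. Put
$$
Y_n:=L_{\tilde V}W_n(\tilde\theta,\tilde V).
$$
Since $W_n(\tilde\theta,\tilde V)=\big(nk(k+2)/(2\mathcal J(K))\big)^{1/2}S_K^\circ$, the statistics (1.1) and (1.2) are
$$
Q_K=|Y_n|^2\ \text{ in (a)},\qquad T_K=Y_n\ \text{ in (b)}.
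$$

**Lemma 4.2.** *Let $\omega$ be null. In either problem, $(t,H)$ is the direction of a null sequence if and only if $L_\Sigma H=0$.*

### 4.3. Optimal rank-based tests for eigenvectors and eigenvalues

We use the usual local notions of level and optimality; see Le Cam (1986, Section 11.9) and Choi, Hall and Schick (1996). A sequence of tests $\phi=(\phi_n)$ has *asymptotic level* $\alpha$ if $\limsup\mathrm E_{\omega_n}\phi_n\le\alpha$ for every $g\in\mathcal F_a$ and every null sequence that has a direction at a null point.

Now fix $g$ and a null $\omega$. A *local alternative* is a sequence $\omega_n$ that has a direction at $\omega$ and, for large $n$, satisfies $\Sigma_n\notin\mathcal H^\beta$ in (a) or $h(\Sigma_n)<0$ in (b). Its *envelope power* is the supremum of $\limsup\mathrm E_{\omega_n}\phi_n$ over tests of asymptotic level $\alpha$. The *regret* of $\phi$ is the supremum, over local alternatives, of the envelope power minus $\liminf\mathrm E_{\omega_n}\phi_n$.

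A test of asymptotic level $\alpha$ is *locally asymptotically most stringent* if no such test has smaller regret. It is *locally asymptotically most powerful* if its regret is zero.

**Theorem 4.1.** *Let Assumptions (S) and (B) hold, let $\omega$ be null and let $g\in\mathcal F_a$.*

(i) *If $\omega_n$ has direction $(t,H)$, then $Y_n$ converges in law under $\mathrm P_{\omega_n}$ to $\mathcal N(\delta,I_m)$, where $\delta:=\mu L_\Sigma H$. Thus $Q_K$ is asymptotically $\chi^2_{k-1}$ with noncentrality $|\delta|^2$, and $T_K$ is asymptotically $\mathcal N(\delta,1)$.*

(ii) *The rejection probabilities of $\phi_K^\beta$ and $\phi^\Lambda_K$ tend to $\alpha$ under $\mathrm P_\omega$, and along every null sequence with a direction at $\omega$.*

(iii) *If $K=K_g$, then, at $\omega$ and $g$, the test $\phi_K^\beta$ is locally asymptotically most stringent and the test $\phi_K^\Lambda$ is locally asymptotically most powerful.*

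The proof of (iii) uses a competitor's level only under $g$. The conclusion therefore also holds against tests for which $g$ is known.

### 4.4. Eigenvalue–eigenvector coordinates

HPV write $\Sigma=\sigma^2\beta\Lambda\beta'$, where $\beta$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_j)$ now contains the eigenvalues of $V$, assumed distinct. They perturb $(\theta,\sigma^2,\Lambda,\beta)$, within the parameter space, by $n^{-1/2}$ times a bounded sequence. Passing to subsequences, we may suppose that this sequence has a limit $(t,v,l,b)$. Then $l=\operatorname{diag}(l_j)$ satisfies $\sum_jl_j/\lambda_j=0$, and $\Omega:=\beta'b$ is skew-symmetric. By the product rule, the direction is $\tau=(\Sigma^{-1/2}t,H)$, where
$$
\beta_j'H\beta_j=\frac v{\sigma^2}+\frac{l_j}{\lambda_j},\qquad
\beta_i'H\beta_j=\frac{\lambda_j-\lambda_i}{\sqrt{\lambda_i\lambda_j}}\,\Omega_{ij}\quad(i\ne j).\tag{4.2}
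$$
Let $\nu_{ij}:=\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$ and $a_{p,q}:=2\sum_jc_j^2\lambda_j^2$, and let $b_1$ be the first column of $b$. The noncentrality of $Q_K$ and the asymptotic mean of $T_K$ become
$$
\frac{\mathcal J^2(K,g)}{k(k+2)\mathcal J(K)}\sum_{j=2}^k\frac{(\beta_j'b_1)^2}{\nu_{1j}}
\qquad\text{and}\qquad
\frac{\mathcal J(K,g)}{\sqrt{k(k+2)\,a_{p,q}\,\mathcal J(K)}}\sum_{j=1}^kc_jl_j.\tag{4.3}
$$
Theorem 4.1 thus contains Propositions 6.2 and 6.3 of HPV, with one misprint corrected. Their Proposition 6.3(i) has an extra factor 4 under the square root, whereas their own Proposition 6.1(ii) and equation (6.5) give (4.3). The same factor appears in their Proposition 5.2, so their relative efficiencies are unaffected.

Their curved ULAN property, although not needed here, also follows by substitution. Inserting (4.2) in Proposition 3.1(i) gives the central sequence as the linear form $(t,v,l,b)\mapsto\Delta_{\omega_n}[\ell_\tau]$. The three terms in the second line of (3.1) are orthogonal, and $\mathrm E\ell_\tau=0$ forces $\mathrm E[d\varphi(d)]=k$. Hence
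$$
\mathrm E\ell_\tau^2=\frac{\mathcal I(g)}k\,t'\Sigma^{-1}t+\frac{\mathcal J(g)-k^2}{4\sigma^4}\,v^2+\frac{\mathcal J(g)}{k(k+2)}\Big(\sum_j\frac{l_j^2}{2\lambda_j^2}+\sum_{i<j}\frac{\Omega_{ij}^2}{\nu_{ij}}\Big),
$$
which displays the four blocks of their information matrix.

## Appendix

We use the Neyman–Pearson lemma and the following textbook facts.

**(F1)** Let $\bar s_n\ge0$ be square roots of probability densities with $\sqrt n(\bar s_n-s)\to\frac12\chi s$ in $L^2(dz)$. Then $\chi\in L_0^2$ and, for independent $Z_i$ with density $s^2$,
$$
\sum_{i=1}^n\log\frac{\bar s_n^2}{s^2}(Z_i)=n^{-1/2}\sum_{i=1}^n\chi(Z_i)-\tfrac12\mathrm E\chi^2+o_{\mathrm P}(1).
$$
The two sequences of product measures are mutually contiguous. [See van der Vaart and Wellner (1996), Lemma 3.10.11, and van der Vaart (1998), Example 6.5.]

**(F2)** If $\mathrm P_n^*$ is contiguous to $\mathrm P_n$, if $0\le\phi_n\le1$, and if $(\phi_n,d\mathrm P_n^*/d\mathrm P_n)$ converges in law under $\mathrm P_n$ to $(\phi_\infty,D)$, then $\mathrm E_n^*\phi_n\to\mathrm E[\phi_\infty D]$. [This is Le Cam's third lemma; see van der Vaart (1998), Theorem 6.6.]

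**(F3)** The ordered eigenvalues of $A\in\mathcal S$ are Lipschitz in $A$. The spectral projection of a group of eigenvalues separated from the others is smooth in $A$. The sum of the $k-q$ smallest eigenvalues is the minimum of $\langle P,A\rangle$ over orthogonal projections $P$ of rank $k-q$ [Fan (1949)].

**Proof of Lemma 2.1.** Let $V$ be null and let $\eta:=\|\hat V-V\|$ be small. We show that $\tilde V$ is null and that $\tilde V=V+O(\eta)$. This suffices, because $\tilde V$ is a function of $\hat V$ and a ball of radius $O(n^{-1/2})$ contains a bounded number of grid points.

In (a), (F3) gives $\hat\lambda_1>\hat\lambda_2$ and, for a suitable sign, $\hat\beta_1=\beta^0+O(\eta)$. The Gram–Schmidt map fixes orthogonal matrices and is Lipschitz near the compact orthogonal group. Hence $\tilde\beta_j=\hat\beta_j+O(\eta)$ for all $j$, while $\tilde\beta_1=\beta^0$.

In (b), $\rho$ shifts the first $q$ eigenvalues by one common amount and the others by another. Both amounts are $O(|h(\hat V)|)=O(\eta)$. Positivity, the ordering and the gap are therefore preserved, and $h(\rho(\hat V))=0$. $\square$

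**Proof of Proposition 3.1.** For an invertible affine map $\gamma$ of $\mathbb R^k$, put $F^\gamma:=|\det\gamma|^{1/2}F\circ\gamma$. The map $F\mapsto F^\gamma$ is an isometry of $L^2(dz)$. For $w(z)=1$ or $w(z)=1+|z|$, and $wF\in L^2(dz)$,
$$
\|w\,(F\circ\gamma-F)\|_2\to0\quad\text{as }\gamma\to\mathrm{id}.\tag{A.1}
$$
Indeed, this holds for the dense set of continuous, compactly supported $F$, and composition with $\gamma$ is uniformly bounded in the weighted norm for $\gamma$ near the identity.

*Step 1: Differentiability.* Let $\gamma z=z-t-Bz$, with $B$ any square matrix. We claim that, as $(t,B)\to0$,
$$
\big\|s^\gamma-s-\tfrac12\ell_{(t,B+B')}\,s\big\|_2=o(|t|+\|B\|).\tag{A.2}
$$
The derivative of $\sqrt{g+\varepsilon}$ is dominated by the locally integrable function $\frac12|\varphi|\sqrt g$. Letting $\varepsilon\downarrow0$ shows that $\sqrt g$ is locally absolutely continuous, with derivative $-\frac12\varphi\sqrt g$. So $s$ is absolutely continuous on every segment that avoids the origin, with
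$$
\nabla s(z)=-\tfrac12\varphi(|z|)\,s(z)\,z/|z|.
$$
Moreover, $(1+|z|)\nabla s\in L^2(dz)$ because $g\in\mathcal F_a$.

Put $\gamma_uz:=z-u(t+Bz)$ for $0\le u\le1$. The segment from $z$ to $\gamma z$ meets the origin only if $z$ lies on the smooth curve $u\mapsto\gamma_u^{-1}0$, which has measure zero since $k\ge2$. Integrating along segments and using Minkowski's inequality, we get
$$
\big\|s\circ\gamma-s+(t+Bz)'\nabla s\big\|_2\le(|t|+\|B\|)\sup_{0\le u\le1}\big\|(1+|z|)(\nabla s\circ\gamma_u-\nabla s)\big\|_2 .
$$
The supremum tends to zero by (A.1). Since $|\det\gamma|^{1/2}=1-\frac12\operatorname{tr}B+O(\|B\|^2)$, this proves (A.2).

*Step 2: Tilting.* Write $\tau=(t,H)$. We have $Z_i(\omega_n^*)=\gamma_nZ_i(\omega_n)$, where $\gamma_nz:=z-n^{-1/2}(t_n+B_nz)$ and
$$
t_n:=\sqrt n\,(\Sigma_n^*)^{-1/2}(\theta_n^*-\theta_n),\qquad B_n:=\sqrt n\,\big(I-(\Sigma_n^*)^{-1/2}\Sigma_n^{1/2}\big).
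$$
Here $t_n\to t$, and $B_n$ has a limit $B$ because the matrix square root is smooth. Also $B+B'=H$, because
$$
(I-n^{-1/2}B_n)'(I-n^{-1/2}B_n)=\Sigma_n^{1/2}(\Sigma_n^*)^{-1}\Sigma_n^{1/2}=I-n^{-1/2}H+o(n^{-1/2}).
$$

Given $\psi\in L_0^2$, define
$$
s_n:=\Big(1+\frac{\mathrm E\psi^2}{4n}\Big)^{-1/2}\Big|1+\frac\psi{2\sqrt n}\Big|\,s .
$$
Then $s_n^2$ is a probability density, and $\sqrt n(s_n-s)\to\frac12\psi s$ in $L^2(dz)$ by dominated convergence. The isometry property, (A.1) and (A.2) give
$$
\sqrt n\,(s_n^{\gamma_n}-s)=\big(\sqrt n\,(s_n-s)\big)^{\gamma_n}+\sqrt n\,(s^{\gamma_n}-s)\to\tfrac12(\psi+\ell_\tau)s .
$$
Let $\mathrm P_n^\psi$ be the law of the sample under which the $Z_i(\omega_n^*)$ are independent with density $s_n^2$. Under this law, the $Z_i(\omega_n)$ have density $(s_n^{\gamma_n})^2$. So (F1) gives, under $\mathrm P_{\omega_n}$,
$$
\log\frac{d\mathrm P_n^\psi}{d\mathrm P_{\omega_n}}=\Delta_{\omega_n}[\psi+\ell_\tau]-\tfrac12\mathrm E(\psi+\ell_\tau)^2+o_{\mathrm P}(1).\tag{A.3}
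$$
Taking $\psi=0$ proves (i), mutual contiguity and $\ell_\tau\in L^2_0$.

*Step 3: The chain rule.* Apply (F1) to $s_n$ itself. Under $\mathrm P_{\omega_n^*}$, hence also under $\mathrm P_{\omega_n}$,
$$
\log\frac{d\mathrm P_n^\psi}{d\mathrm P_{\omega_n^*}}=\Delta_{\omega_n^*}[\psi]-\tfrac12\mathrm E\psi^2+o_{\mathrm P}(1).\tag{A.4}
$$
With probability tending to one, all three likelihoods are positive. The left side of (A.3) is then the sum of the left sides of (A.4) and (i). Comparing the right sides gives (ii). $\square$

**Proof of Lemma 4.1.** Under $\mathrm P_{\omega_n}$, the matrices $M(Z_i(\omega_n))$ are independent, centered and independent of the distances $d_i:=|Z_i(\omega_n)|$. Conditioning on the distances gives
$$
\mathrm E\big\|W_n(\omega_n)-\Delta_{\omega_n}[\psi_K]\big\|^2=\frac{\dim\mathcal S^\circ}{\mathcal J(K)}\,\mathrm E\Big[\Big(K\Big(\frac{R_1}{n+1}\Big)-K(G(d_1))\Big)^2\Big],\tag{A.5}
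$$
where $R_1$ is the rank of $d_1$. Realize the $d_i$ as one infinite i.i.d. sequence. By the law of large numbers and the continuity of $K$, we have $K(R_1/(n+1))\to K(G(d_1))$ almost surely.

The second moments also converge:
$$
\mathrm E K^2\Big(\frac{R_1}{n+1}\Big)=\int_0^1K^2\Big(\frac{\lceil nu\rceil}{n+1}\Big)du\to\int_0^1K^2 .
$$
Dominated convergence applies here because $u/2\le\lceil nu\rceil/(n+1)\le(1+u)/2$. If $K=K_1-K_2$ as in (S), the integrand is thus at most the square of $\sum_{j=1}^2(|K_j(u/2)|+|K_j((1+u)/2)|)$.

Almost sure convergence and convergence of second moments imply convergence in quadratic mean. So (A.5) tends to zero, and the central limit theorem completes (i).

For (ii), apply (i) to $\omega_n$ and to the constant sequence $\omega$. Then use Proposition 3.1(ii) for each coordinate of $\psi_K$, together with (4.1). $\square$

**Proof of Lemma 4.2.** In (a), $\ker L_\Sigma$ is the linear space of symmetric matrices having $\beta^0$ as an eigenvector. It is stable under $A\mapsto\Sigma^{1/2}A\Sigma^{1/2}$ and under the inverse map. Since $\lambda_1>\lambda_2$, it coincides with $\mathcal H^\beta$ near $\Sigma$. The claim follows.

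In (b), let $\omega_n$ have direction $(t,H)$. Fan's minimum principle, applied at $\Sigma$ and at $\Sigma_n$, gives
$$
\langle C(\Sigma_n),\Sigma_n-\Sigma\rangle\le h(\Sigma_n)-h(\Sigma)\le\langle C(\Sigma),\Sigma_n-\Sigma\rangle .
$$
Since $h(\Sigma)=0$, $C$ is continuous at $\Sigma$, and $C(\Sigma)$ commutes with $\Sigma^{1/2}$,
$$
\sqrt n\,h(\Sigma_n)\to\langle\Sigma C(\Sigma),H\rangle=\|\Sigma C(\Sigma)\|\,L_\Sigma H.\tag{A.6}
$$
So null sequences have $L_\Sigma H=0$. Conversely, if $L_\Sigma H=0$, take any sequence with direction $(t,H)$. Then $h(\Sigma_n)=o(n^{-1/2})$, so $(\theta_n,\rho(\Sigma_n))$ is a null sequence with the same direction. $\square$

**Proof of Theorem 4.1.** Write $L:=L_\Sigma$.

*Parts (i) and (ii).* If a null sequence $\omega_n$ has a direction, then Lemmas 4.1 and 4.2 and the continuity of $\Sigma\mapsto L_\Sigma$ give
$$
L_{\Sigma_n}W_n(\omega_n)=LW_n(\omega)+o_{\mathrm P}(1).
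$$
By passing to subsequences, this extends to every nonrandom null sequence $\omega_n=\omega+O(n^{-1/2})$. Rescaling $\Sigma_n$ does not change the left side, so the relation holds for each of the finitely many sequences in Assumption (B). A union bound gives $Y_n=LW_n(\omega)+o_{\mathrm P}(1)$.

Now let $\omega_n$ be any sequence, null or not, with direction $(t,H)$. By Lemma 4.1(ii),
$$
Y_n=LW_n(\omega_n)+\mu LH+o_{\mathrm P}(1).\tag{A.7}
$$
Under $\mathrm P_{\omega_n}$, the first term is asymptotically $\mathcal N(0,I_m)$, by Lemma 4.1(i) and the orthonormality of the $N_j$. This proves (i). Part (ii) follows by Lemma 4.2.

*Part (iii).* Let $K=K_g$. Then $\mu>0$, and (3.1) gives $\ell_{(0,A)}=\mu\langle A,\psi_K\rangle$ for $A\in\mathcal S^\circ$.

Let $\omega_n$ be a local alternative with direction $(t,H)$, and put $\delta:=\mu LH$. By Lemma 4.2, there is a null sequence $\omega_n^0$ with direction $(t,H-L^*\delta/\mu)$. The two directions differ by $(0,L^*\delta/\mu)$, whose score is $\delta'L\psi_K$. Proposition 3.1(i), followed by Lemma 4.1(i) and (A.7) at $\omega_n^0$, gives
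$$
\log\frac{d\mathrm P_{\omega_n}}{d\mathrm P_{\omega_n^0}}=\delta'Y_n-\tfrac12|\delta|^2+o_{\mathrm P}(1).
$$

Let $\phi$ have asymptotic level $\alpha$. By tightness, every subsequence has a further subsequence along which $(\phi_n,Y_n)$ converges in law under $\mathrm P_{\omega_n^0}$ to some $(\phi_\infty,Y)$. Here $Y\sim\mathcal N(0,I_m)$ and $\mathrm E\phi_\infty\le\alpha$. Along it, (F2) gives
$$
\mathrm E_{\omega_n}\phi_n\to\mathrm E\big[\phi_\infty\,e^{\delta'Y-|\delta|^2/2}\big].\tag{A.8}
$$
By the Neyman–Pearson lemma, this limit is at most $\Phi(z_\alpha+|\delta|)$. The same bound therefore holds for the envelope power.

In (b), (A.6) shows that $\delta\le0$. By (i), the power of $\phi_K^\Lambda$ tends to $\Phi(z_\alpha-\delta)=\Phi(z_\alpha+|\delta|)$. Its regret is therefore zero.

In (a), the bound is attained by the test that rejects when $-\delta'Y_n<z_\alpha|\delta|$, or by $\phi_n\equiv\alpha$ if $\delta=0$. This test has asymptotic level $\alpha$ by (i) and Lemma 4.2, so the envelope power equals $\Phi(z_\alpha+|\delta|)$. The limiting power of $\phi_K^\beta$ is a function $\pi(|\delta|)$ of $|\delta|$ alone. Hence the regret of $\phi_K^\beta$ is
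$$
\sup_{r>0}\,\big[\Phi(z_\alpha+r)-\pi(r)\big].\tag{A.9}
$$

Fix $r>0$ and consider local alternatives with directions $(0,L^*\delta/\mu)$, $|\delta|=r$. For all of them we may take $\omega_n^0=\omega$, so (A.8) holds along one common subsequence, with one limit $(\phi_\infty,Y)$.

The average of $e^{\delta'Y}$ over the sphere $|\delta|=r$ equals the average of $\cosh(|Y|\delta_1)$, which is strictly increasing in $|Y|$. By the Neyman–Pearson lemma, the spherical average of the limits in (A.8) is therefore largest for the level-$\alpha$ test that rejects for large $|Y|$. It is thus at most $\pi(r)$.

It follows that $\liminf\mathrm E_{\omega_n}\phi_n\le\pi(r)$ for one of these alternatives, so the regret of $\phi$ is at least $\Phi(z_\alpha+r)-\pi(r)$. Since $r$ is arbitrary, that regret is at least (A.9). Hence $\phi_K^\beta$ is most stringent. $\square$
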